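\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Ev}{\mathbb{E}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Er}{\mathcal{E}}

\begin{document}

\title[The Barab\'asi model with imperfect comparisons]{The waiting time exponent of the Barab\'asi priority model with imperfect comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Barab\'asi's model a list of $L$ tasks with uniform random priorities is served by priority with probability $p$, and at random otherwise. We determine what becomes of its waiting time exponent $1$ when priorities are compared imperfectly. We assume that the comparison of two tasks is monotone, and that at low priorities it approaches, at a polynomial rate, a comparison distorted by a random factor $W$, with a uniform tail bound of order greater than one. We also assume that no task is more likely to be selected from the list than from a pair. For every fixed $L$, every such protocol and $p$ close to $1$, we find the stationary probability of waiting $k$ steps up to constant factors for $2\le k\le 1/(1-p)$, and its asymptotics inside this range. The exponent does not depend on $L$. It is $1$ if $\Ev(W\ln W)<\Ev W$, it is $1$ with a logarithmic correction in the case of equality, and otherwise it is the root $\alpha\in(1,2)$ of $\Ev W^{2-\alpha}=(2-\alpha)\Ev W$. Every exponent in $[1,2)$ occurs.
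\end{abstract}

\maketitle

\section{Introduction}

The time that people take to answer a message, or to return to an activity, is often far from exponentially distributed. Over a wide range the probability of a delay of length $k$ behaves like $k^{-\alpha}$. Values near $\alpha=1$ have been reported for e-mail and values near $\alpha=3/2$ for letters \cite{Bar,VOD}.

Barab\'asi \cite{Bar} traced the exponent $1$ to a task list of fixed length in which the most urgent task is nearly always executed first. V\'azquez \cite{Vaz} solved this model for two tasks, and Gabrielli and Caldarelli \cite{GC} described its transient. For longer lists Anteneodo \cite{Ant} found the exact distribution of the priorities and an approximation of the waiting time distribution. Recently V\'azquez \cite{Vaz2} treated a version with finitely many priorities and any list length by birth and death chains. In all of these solutions the server, when it looks at the priorities, ranks them without error.

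It was asked in \cite{VOD} what determines the exponent, and whether its values form a few universality classes or a continuum. A continuum is known in other queueing models, where it is inherited from a power law in the input \cite{MKK,VTK}. Within Barab\'asi's model, Komj\'athy, Simon and V\'ag\'o \cite{KSV} introduced general monotone selection protocols for two tasks, in particular protocols that respond to the ratio of the priorities. They studied one example in detail and proposed that the exponent $1$ persists beyond Barab\'asi's rule. To our knowledge no criterion for this has been given, even for two tasks.

In this paper we give such a criterion, together with the exponent when the criterion fails, for lists of any fixed length under Assumptions \ref{a:w} and \ref{a:reg} below. The exponent $1$ survives errors of judgement up to a sharp threshold, and beyond the threshold it moves continuously through $(1,2)$. We do not need a formula for the stationary distribution.

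\textbf{The model} has parameters $L\ge2$ and $p<1$. We write
\[
d=L-1,\qquad \eps=1-p .
\]
Between two steps the list holds $d$ \emph{old} tasks. A step consists of the following.
\begin{itemize}
\item A \emph{new} task arrives. Its priority $x$ is uniform on $(0,1)$ and independent of the past.
\item One of the $L$ tasks is executed and removed. With probability $\eps$ it is chosen uniformly (a \emph{random step}), and with probability $p$ by the selection protocol (a \emph{protocol step}).
\end{itemize}
Any other continuous priority distribution reduces to this one if priorities are replaced by their quantiles, and our assumptions then refer to the quantiles. Let $y_1>\dots>y_d$ be the old priorities, and put $y_0=1$, $y_{d+1}=0$. The protocol selects the new task with probability $v_0$ and the task of priority $y_i$ with probability $v_i$. The $v_i$ are measurable functions of the $L$ priorities, listed in order of arrival.

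The list is renewed by $d$ consecutive random steps that remove the oldest task. So, as in \cite[Section 3.1]{KSV}, there is a unique stationary distribution. Unless we say otherwise, $\Pv$ and $\Ev$ refer to the stationary system. The waiting time $\tau$ is the number of steps in which a task is on the list, so that $\tau=1$ means immediate execution.

\subsection{Selection protocols}
Let $w(x,y)$ be the probability that an old task of priority $y$ is preferred to a challenger of priority $x$ when only these two are compared. We set $w(x,y)=0$ for $x\ge1$.

\begin{assumption}\label{a:w}
The function $w$ is nonincreasing in $x$ and nondecreasing in $y$. There are a random variable $W$ with values in $(0,\infty)$ and constants $\eta\in(0,1)$, $C_0$ such that, with $\psi(z)=\Pv(W>z)$, for all $x,y\in(0,1)$
\[
w(x,y)\le C_0\,(y/x)^{1+\eta},\qquad
\int_0^\infty|w(zy,y)-\psi(z)|\,dz\le C_0\,y^\eta .
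\]
\end{assumption}

The basic case is $w(x,y)=\Pv(Wy>x)$ for $x<1$, where $\Ev W^{1+\eta}<\infty$. Here the ratio of the priorities is misjudged by the factor $W$. The assumption asks for this form only at low priorities.

\begin{assumption}\label{a:reg}
For every list,
\[
v_0\le 1-w(x,y_1),\qquad v_i\le w(x,y_i)\quad(1\le i\le d),\qquad
v_i\le 1-w(y_i,y_1)\quad(2\le i\le d).
\]
\end{assumption}

In words, further competitors do not improve the chance of a task. This is a weak form of the regularity axiom of choice theory \cite{BM}. For $L=2$ it says $v_1=w(x,y_1)$, and we get the model of \cite{KSV} with $v(x,y)=p(1-w(x,y))+\eps/2$. For every $L$ and $w$ it holds for the protocol that compares the new task with the highest old task only. Barab\'asi's protocol is the case $W=1$ of this. It also holds if every priority is perceived with i.i.d.\ continuous multiplicative noise and the apparently highest task is executed. No continuity, symmetry or scale invariance of the $v_i$ is required.

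\subsection{The exponent}
Put
\[
m=\Ev W,\qquad \lambda=1-\frac{\Ev(W\ln W)}{\Ev W}.
\]
If $\lambda\ge0$, let $\beta=1$. If $\lambda<0$, let $\beta$ be the solution in $(0,1)$ of
\begin{equation}\label{e:beta}
\Ev W^\beta=\beta\,\Ev W ,
\end{equation}
which exists and is unique by Lemma \ref{l:Phi}. We write $\asymp$ when the ratio of two quantities lies between positive constants depending only on $L$ and $w$.

\begin{thm}\label{t:main}
Fix $L\ge2$, suppose that Assumptions \ref{a:w} and \ref{a:reg} hold, and let $\alpha=2-\beta$.
\begin{enumerate}
\item For all sufficiently small $\eps$ and all $2\le k\le1/\eps$,
\[
\Pv(\tau=k)\asymp
\begin{cases}
\eps^{2-\alpha}\,k^{-\alpha}&\text{if }\lambda\ne0,\\[1mm]
\dfrac{\eps}{k}\ln\dfrac{e}{\eps k}&\text{if }\lambda=0.
\end{cases}
\]
For $k\ge1/\eps$ we have $\Pv(\tau=k)\le C\eps^2e^{-c\eps k}$, with $c,C>0$ depending only on $L$ and $w$.
\item If $k\to\infty$ and $\eps k\to0$, then
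\[
\Pv(\tau=k)\sim
\begin{cases}
\dfrac{L-1}{L}\,\dfrac1\lambda\,\dfrac{\eps}{k}&\text{if }\lambda>0,\\[3mm]
\dfrac{L-1}{L}\,\dfrac{2\,\Ev W}{\Ev(W\ln^2W)}\,\dfrac{\eps}{k}\ln\dfrac1{\eps k}&\text{if }\lambda=0,\\[3mm]
A(p)\,\eps^{2-\alpha}\,k^{-\alpha}&\text{if }\lambda<0.
\end{cases}
\]
Here $A(p)\asymp1$ may depend on the protocol, but not on $k$.
\end{enumerate}
\end{thm}

Thus the exponent is decided by the way in which two tasks of low priority are compared. The length of the list and the rest of the protocol have no influence on it. For $W=1$ and $L=2$ we get $\eps/(2k)$, in agreement with the formula of V\'azquez. As in his solution, the power law concerns a fraction of the tasks that vanishes as $p\to1$.

Section \ref{s:int} explains equation \eqref{e:beta}. In Section \ref{s:drift} we show that $y_2/\eps$ has a bounded moment of order greater than $\beta$, which is the reason why $L$ does not matter. Section \ref{s:prio} gives the tail of $y_1$, and Section \ref{s:wait} completes the proof. Section \ref{s:ex} contains examples. Two of them show that neither the tail bound in Assumption \ref{a:w} nor Assumption \ref{a:reg} can simply be omitted.

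\section{Probabilistic interpretation of the exponent}\label{s:int}

We start with a heuristic picture, which the proofs do not use. For $L=2$, $p=1$ and $W=1$ the old priority runs through the lower records of an i.i.d.\ sequence \cite[Section 3.2]{KSV}, so each change multiplies it by a uniform variable. For general $W$, a small old priority $y$ changes after about $1/(my)$ steps, and it is then multiplied by a variable $Z$ with density $\psi/m$. One has $\Ev\ln Z=-\lambda$. If $\lambda>0$, the priority drifts downwards and visits each logarithmic scale a bounded number of times on average, as records do. This gives the law $1/k$. If $\lambda<0$, it drifts upwards, and long waits come from rare excursions. Equation \eqref{e:beta} is Cram\'er's condition $\Ev Z^{\beta-1}=1$, so an excursion reaches the level $1/k$ with probability of order $k^{\beta-1}$. The same mechanism produces the power tails of Kesten \cite{Kes} and Goldie \cite{Gol}.

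We now fix the notation. Assumptions \ref{a:w} and \ref{a:reg} are in force until the end of Section \ref{s:wait}, and $\eps\le1/2$. The positive constants $c,C,\kappa$ may change from line to line. They depend only on $L$, $w$ and the exponents under discussion. Let $\chi(z)=\min\{1,z^{-1-\eta}\}$, with $\chi(x/0)=0$. Monotone functions that converge in $L^1$ converge at the continuity points of the limit. Hence $w(zy,y)\to\psi(z)$ as $y\to0$ at every continuity point of $\psi$, and
\[
w(x,y)\le C\chi(x/y),\qquad \psi\le C\chi .
\]
The expected change of a function $f$ of the old priority, in a protocol step of the two-task list, is
\[
Qf(y)=\int_0^1w(x,y)\bigl(f(x)-f(y)\bigr)\,dx .
\]
For $0<b<1+\eta$ define
\[
\varphi_b(z)=\int_z^1u^{b-2}\,du,\qquad \Phi(b)=\int_0^\infty\psi(z)\varphi_b(z)\,dz .
\]
The function $\varphi_b$ is decreasing, $\varphi_b(1)=0$, and $\varphi_b(zy)-\varphi_b(y)=y^{b-1}\varphi_b(z)$.

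\begin{lemma}\label{l:Phi}
The function $\Phi$ is analytic in the strip $0<\operatorname{Re}b<1+\eta$, and
\begin{equation}\label{e:Phi}
(1-b)\Phi(b)=\int_0^\infty\psi(z)z^{b-1}dz-m=\frac{\Ev W^b}{b}-m,\qquad \Phi(1)=m\lambda .
\end{equation}
For real $b$ we have $\Phi'(b)<0$ and $\Phi(0+)=\infty$. So $\beta$ is well defined, $\Phi>0$ on $(0,\beta)$, and $\Phi(\beta)\ge0$, with equality if and only if $\lambda\le0$. Moreover, for real $b$,
\begin{equation}\label{e:approx}
\int_0^\infty|w(zy,y)-\psi(z)|\,|\varphi_b(z)|\,dz\le Cy^\kappa .
\end{equation}
In particular $y^{-b}Q\varphi_b(y)\to\Phi(b)$ as $y\to0$.
\end{lemma}

\begin{proof}
Analyticity follows from $\psi\le C\chi$. Fubini's theorem gives \eqref{e:Phi}, and hence $\Phi(0+)=\infty$. For $z\ne1$ we have $\partial_b\varphi_b(z)=\int_z^1u^{b-2}\ln u\,du<0$. For \eqref{e:approx}, take $q>1$ with $\int\chi|\varphi_b|^q<\infty$ and apply H\"older's inequality with respect to the measure $|w(zy,y)-\psi(z)|\,dz$. This measure has mass at most $C_0y^\eta$ and density at most $C\chi$.
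\end{proof}

\section{The lower tasks and the survival of a task}\label{s:drift}

A task survives each step with conditional probability at most $1-\eps/L$. Summing over the arrival times of the old tasks, we obtain for any protocol
\begin{equation}\label{e:low}
\Pv(y_d<u)\le Lu/\eps,\qquad\text{and so}\qquad \Ev y_d^{-s}\le C\eps^{-s}\quad(0<s<1).
\end{equation}
This makes all test functions used below integrable.

\subsection{Drift of the ordered priorities}
Let $\Delta_if$ be the expected change of $f(y_i)$ in a protocol step, given the old tasks. For $y'\le y\le y_1$ put
\begin{align*}
\Er_f(y,y')&=\int_0^1\chi(x/y')\,|f(x)-f(y)|\,dx,\\
Q^*f(y,y_1)&=\int_0^yw(x,y_1)\bigl(f(x)-f(y)\bigr)dx\\
&\quad+\int_y^1\min\{w(x,y),1-w(y,y_1)\}\bigl(f(x\wedge y_1)-f(y)\bigr)dx .
\end{align*}

\begin{lemma}\label{l:step}
If $f$ is nonincreasing and integrable on $(0,1)$, then
\begin{gather}
0\le Df:=Qf(y_1)-\Delta_1f\le C\,\Er_f(y_1,y_2),\label{e:D}\\
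\Delta_if\ge Q^*f(y_i,y_1)-C\,\Er_f(y_i,y_{i+1})\qquad(2\le i\le d).\label{e:Di}
\end{gather}
\end{lemma}

\begin{proof}
If $x<y_i$, the $i$-th highest old priority changes only when an old task of rank $j\le i$ is executed, and it becomes $x\vee y_{i+1}$. If $x>y_i$, it changes only when $j\ge i$, and it becomes $x\wedge y_{i-1}$. Therefore
\[
\Delta_if=\int_0^{y_i}\sum_{j=1}^iv_j\,\bigl(f(x\vee y_{i+1})-f(y_i)\bigr)dx
+\int_{y_i}^1\sum_{j=i}^dv_j\,\bigl(f(x\wedge y_{i-1})-f(y_i)\bigr)dx .
\]
The first bracket is nonnegative and the second is nonpositive. For $i=1$, the inequalities $v_1\le w(x,y_1)\le1-v_0$ give $Df\ge0$.

By Assumption \ref{a:reg}, $\sum_{j>i}v_j\le C\chi(x/y_{i+1})$. So the first sum is at least $w(x,y_1)-C\chi(x/y_{i+1})$. We take $C\ge1$, so that this bound is nonpositive for $x\le y_{i+1}$. Then the first integrand is at least this bound times $f(x)-f(y_i)$. The second sum is at most $v_i+C\chi(x/y_{i+1})$. Inserting the bounds on $v_i$, and using $y_{i-1}\le y_1$ for $i\ge2$, we get the remaining inequalities.
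\end{proof}

The next lemma says that the lower priorities drift downwards strictly more than is needed for the exponent $\beta$.

\begin{lemma}\label{l:drift}
There is $b_*\in(\beta,1+\eta)$, with $b_*<1$ if $\beta<1$, that has the following property. For $0<b\le b_*$ there is $\delta_0\in(0,1)$ such that $F_b=(\varphi_b-\varphi_b(\delta_0))^+$ satisfies
\begin{equation}\label{e:drift}
\Delta_iF_b\ge c\,y_i^b-C\,y_{i+1}^b
\end{equation}
for $2\le i\le d$, and also for $i=1$ if $b<\beta$.
\end{lemma}

\begin{proof}
Write $y_1=\rho y$ with $\rho\ge1$. Then $y^{-b}Q^*\varphi_b(y,y_1)$ equals
\[
J_b(y,\rho)=\int_0^1w(zy,\rho y)\varphi_b(z)\,dz
+\int_1^\infty\min\{w(zy,y),1-w(y,\rho y)\}\,\varphi_b(z\wedge\rho)\,dz .
\]
We first show that $J_\beta\ge c$ for small $y$, uniformly in $\rho$. Take $\rho_0>1$ such that $\psi$ is continuous at $1/\rho_0$. For $\rho\le\rho_0$,
\[
J_\beta(y,\rho)\ge\int_0^1w(zy,y)\varphi_\beta(z)\,dz-C|\varphi_\beta(\rho_0)| .
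\]
If $\rho_0$ is close enough to $1$, this is at least $c$ for small $y$. For $\rho\ge\rho_0$ we get a lower bound by replacing $\rho$ with $\rho_0$ inside $w$, and $z\wedge\rho$ with $z$. As $y\to0$ this lower bound tends to
\[
J=\int_0^1\psi(z/\rho_0)\varphi_\beta(z)\,dz+\int_1^\infty\min\{\psi(z),1-\psi(1/\rho_0)\}\,\varphi_\beta(z)\,dz .
\]
If $\Pv(W<1)=0$, the second integral vanishes and $J>0$. Otherwise $\psi(z/\rho_0)-\psi(z)=\Pv(z/\rho_0<W\le z)$ is positive on a subset of $(0,1)$ of positive measure, and $J>\Phi(\beta)\ge0$. This proves the claim.

Since $|J_b-J_\beta|\le C\int\chi\,|\varphi_b-\varphi_\beta|$, we have $J_{b_*}\ge c$ for small $y$ whenever $b_*>\beta$ is close enough to $\beta$. The same holds for all $b\le b_*$, because $\varphi_b$ is nonincreasing in $b$. For $b<\beta$, Lemma \ref{l:Phi} also gives $Q\varphi_b(y)\ge cy^b$ for small $y$.

Choose $\delta_0$ so small that these bounds hold for $y\le\delta_0$ and that $I=\int_0^{\delta_0}w(x,\delta_0)F_b(x)\,dx$ is positive. If $y\le\delta_0$, then $F_b(x)-F_b(y)\ge\varphi_b(x)-\varphi_b(y)$ for all $x$, so the bounds pass from $\varphi_b$ to $F_b$. If $y>\delta_0$, both $QF_b(y)$ and $Q^*F_b(y,y_1)$ are at least $I$. Hence the main terms in Lemma \ref{l:step} are at least $cy_i^b$. Finally,
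\[
\Er_{F_b}(y,y')\le y^b\int_0^\infty\chi(zy/y')\,|\varphi_b(z)|\,dz .
\]
The integral is bounded for $y'\le y$ and tends to $0$ with $y'/y$. So the error term is at most an arbitrarily small multiple of $y_i^b$ plus a constant multiple of $y_{i+1}^b$.
\end{proof}

\subsection{Two consequences}

\begin{lemma}\label{l:mom}
We have $\Ev y_1^b\le C\eps^b$ for $0<b<\beta$, and $\Ev y_2^{b_*}\le C\eps^{b_*}$.
\end{lemma}

\begin{proof}
By stationarity, $p\,\Ev\Delta_iF_b$ is $\eps$ times the mean decrease of $F_b(y_i)$ in a random step. If $b<1$, the decrease is at most $F_b(y_i)\le Cy_d^{b-1}$. So \eqref{e:low} and \eqref{e:drift} give
\[
\Ev y_i^b\le C\eps^b+C\,\Ev y_{i+1}^b ,
\]
and we apply this successively for $i=d,d-1,\dots$. This proves the first claim, and also the second if $b_*<1$.

Otherwise $\beta=1<b_*<2$. For $i\ge2$, the $i$-th highest old priority after a step is at most the value of $y_1$ before the step. So the decrease of $F_{b_*}(y_i)$ is at most $y_1^{b_*-1}/(b_*-1)$. By the first claim its mean is at most $C\eps^{b_*-1}$, and we conclude as before.
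\end{proof}

\begin{lemma}\label{l:surv}
Starting from any list, an old task of priority $x$ survives the next $n$ steps with probability at most $Ce^{-cn(x+\eps)}$.
\end{lemma}

\begin{proof}
Let $b=\beta/2$. By \eqref{e:drift} there are constants $A_i>0$ such that $V=\sum_iA_iF_b(y_i)$ has expected change at least $y_1^b$ in a protocol step. Run $n$ protocol steps, and let $X$ be the lowest of the $n$ new priorities. The final value of $y_i$ is at least the minimum of $X$ and its initial value. So $V$ increases by at most $CX^{b-1}$, whose mean is at most $Cn^{1-b}$. If the task survives, then $y_1\ge x$ throughout. Hence the survival probability is at most $Cn^{1-b}/(nx^b)$. This is at most $1/2$ for $n=\lceil K/x\rceil$, where $K$ is a large constant.

If $x\ge\eps$, a block of $\lceil K/x\rceil$ steps contains no random step with probability at least $4^{-K-1}$. So the task is executed in each such block with conditional probability at least $c$, and the claim follows. If $x<\eps$, use the bound $(1-\eps/L)^n$.
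\end{proof}

\section{Distribution of the priorities}\label{s:prio}

For $\delta\ge\eps$ let
\[
T(\delta)=\begin{cases}(\eps/\delta)^\beta&\text{if }\lambda\ne0,\\ (\eps/\delta)\ln(e\delta/\eps)&\text{if }\lambda=0.\end{cases}
\]
Then $T(\delta)\ge\eps/\delta$, and
\begin{equation}\label{e:T}
t^{-\beta}\le T(t\delta)/T(\delta)\le t^{-\beta}(1+\ln t)\qquad(t\ge1).
\end{equation}
In this section all limits are taken as $\delta\to0$ and $\delta/\eps\to\infty$. In this regime $T(t\delta)/T(\delta)\to t^{-\beta}$ for fixed $t>0$. We show that $\Pv(y_1>\delta)$ has order $T(\delta)$. In the spirit of implicit renewal theory \cite{Gol}, we compute a smoothed version of this tail from stationarity and then remove the smoothing.

\subsection{The stationary equation}
If $\lambda\le0$, let $a=\beta$. If $\lambda>0$, fix $a>1$ so close to $1$ that $\Phi(a)>0$ and $a-1<1-1/b_*$. Put
\[
f=\varphi_a^+,\qquad f_\delta(y)=f(y/\delta),\qquad
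g(u)=u\int_0^\infty\psi(z)\bigl(f(zu)-f(u)\bigr)dz .
\]
We have $|f(zu)-f(u)|\le u^{a-1}|\varphi_a(z)|$. So $g$ is continuous, and by \eqref{e:approx}
\begin{equation}\label{e:Qg}
\bigl|\delta^{-1}Qf_\delta(y)-g(y/\delta)\bigr|\le C(y/\delta)^ay^\kappa .
\end{equation}
For $u\ge1$ we have $g(u)=\int_0^1\psi(z/u)f(z)\,dz$, and for $u<1$
\[
g(u)=\Phi(a)u^a+\int_1^\infty\psi(z/u)\,|\varphi_a(z)|\,dz .
\]
The last integral is $O(u^{1+\eta})$, and either $\Phi(a)=0$ or $a>\beta$. Hence
\begin{equation}\label{e:g}
0\le g(u)\le C\min\{1,u^b\}\quad\text{for some }b>\beta .
\end{equation}
For $y\ge\delta$ we have $\delta^{-1}Qf_\delta(y)=\int_0^1w(z\delta,y)f(z)\,dz$. Since $w(z\delta,y)\ge w(z\delta,\delta)$, it follows for all sufficiently small $\delta$ that
\begin{equation}\label{e:Qlow}
c\le\delta^{-1}Qf_\delta(y)\le C\qquad(y\ge\delta).
\end{equation}

\begin{lemma}\label{l:bal}
Let $H(\delta)=\delta^{-1}\Ev\,Qf_\delta(y_1)$. Then $H(\delta)\le CT(\delta)$ for $\eps\le\delta\le1$. There is a number $B=B(p)\asymp1$, independent of $\delta$, such that $H(\delta)\sim B\,T(\delta)$. We can take $B=d/(L(a-1))$ if $\lambda>0$, and $B=d/L$ if $\lambda=0$.
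\end{lemma}

\begin{proof}
A random step keeps the new task with probability $d/L$, and then the highest old priority becomes at least $x$. So it changes $f_\delta(y_1)$ on average by $-\frac dLf_\delta(y_1)+R$, where $0\le R\le\int_0^1f_\delta=O(\delta)$. Stationarity gives
\begin{equation}\label{e:bal}
p\,\delta H(\delta)=\frac{\eps d}{L}\,\Ev f_\delta(y_1)+p\,\Ev Df_\delta+O(\eps\delta).
\end{equation}
The last term contributes $O(\eps)=O(\delta T(\delta))$ to $H(\delta)$. We estimate the other two by \eqref{e:low}, \eqref{e:D} and Lemma \ref{l:mom}.

\emph{Case $\lambda>0$.} Here $f(u)=(1-u^{a-1})^+/(a-1)$, so $\Ev f_\delta(y_1)=1/(a-1)+O((\eps/\delta)^{a-1})$. Also
\[
Df_\delta\le C\delta^{1-a}\int_0^1\chi(x/y_2)\,(x^{a-1}+y_1^{a-1})\,dx\le C\delta^{1-a}\,y_2\,y_1^{a-1}.
\]
The exponent $q$ conjugate to $b_*$ satisfies $q(a-1)<1$. So H\"older's inequality gives $\Ev Df_\delta\le C\eps(\eps/\delta)^{a-1}$.

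\emph{Case $\lambda=0$.} Here $f_\delta(y)=\ln^+(\delta/y)$. Since $\Ev|\ln(y_1/\eps)|\le C$, we have $\Ev f_\delta(y_1)=\ln(\delta/\eps)+O(1)$. Also $Df_\delta=0$ if $L=2$, and otherwise
\[
Df_\delta\le Cy_2\bigl(1+\ln(y_1/y_2)\bigr)\le C\sqrt{y_1y_2}.
\]
The exponent conjugate to $2b_*$ is less than $2$. So H\"older's inequality gives $\Ev Df_\delta\le C\eps$.

\emph{Case $\lambda<0$.} Let $G(y)=y^{\beta-1}/(1-\beta)$ and $G_\delta(y)=G(y\vee\delta)$, so that $f_\delta=\delta^{1-\beta}(G-G_\delta)$. Define
\[
B=\eps^{-\beta}\,\Ev\Bigl(\frac{\eps d}{L}\,G(y_1)+p\,DG\Bigr).
\]
We have $\Ev G(y_1)\le C\eps^{\beta-1}$ by \eqref{e:low}. The reverse bound holds because $\Pv(y_1\le C\eps)\ge1/2$. Also $0\le DG\le Cy_2^\beta$. Hence $B\asymp1$. Furthermore $\eps G_\delta\le C\eps^\beta(\eps/\delta)^{1-\beta}$ and
\[
0\le DG_\delta\le C\min\{y_2^\beta,\ \delta^{\beta-1}y_2\}\le C\delta^{\beta-b_*}y_2^{b_*}.
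\]
Since $D$ is linear, the first two terms on the right of \eqref{e:bal} add up to
$\delta^{1-\beta}\eps^\beta\bigl(B+O((\eps/\delta)^{b_*-\beta})\bigr)$.

In each case both claims now follow from \eqref{e:bal}.
\end{proof}

\subsection{The tail of the highest old priority}

\begin{lemma}\label{l:up}
For $b>\beta$ and $\eps\le\delta\le1$,
\begin{equation}\label{e:up}
\Pv(y_1>\delta)\le\Ev\min\{1,(y_1/\delta)^b\}\le CT(\delta).
\end{equation}
Moreover $\Ev g(y_1/\delta)\sim B\,T(\delta)$.
\end{lemma}

\begin{proof}
Let $\delta_1$ be a small constant. If $\eps>\delta_1$, then \eqref{e:up} is trivial. Otherwise let $M$ be the supremum of $\Pv(y_1>\delta)/T(\delta)$ over $\eps\le\delta\le\delta_1$, which is finite. For such $\delta$, \eqref{e:T} gives
\[
\Ev\min\{1,(y_1/\delta)^b\}=\delta^{-b}\int_0^\delta bu^{b-1}\Pv(y_1>u)\,du
\le(\eps/\delta)^b+\frac{b}{b-\beta}\,M\,T(\delta).
\]
We use \eqref{e:Qlow} for $y_1>\delta$, and \eqref{e:Qg} with $g\ge0$ for $y_1\le\delta$. This yields
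\[
c\,\Pv(y_1>\delta)\le H(\delta)+C\delta^\kappa\,\Ev\min\{1,(y_1/\delta)^{a+\kappa}\}.
\]
Thus $M\le C+C\delta_1^\kappa(1+M)$, with $C$ independent of $\delta_1$. If $\delta_1$ is small enough, then $M\le C$. This proves \eqref{e:up} for $\delta\le\delta_1$. For larger $\delta$ it follows by monotonicity and \eqref{e:T}.

By \eqref{e:Qg}, \eqref{e:g} and \eqref{e:Qlow}, the left side of \eqref{e:Qg} is at most $C\min\{1,(y/\delta')^{a+\kappa}\}$, where $\delta'=\delta^{a/(a+\kappa)}$. So $|H(\delta)-\Ev g(y_1/\delta)|\le CT(\delta')$. This is $o(T(\delta))$ by \eqref{e:T}, because $\delta'/\delta\to\infty$.
\end{proof}

Let $\mu_\delta$ be the distribution of $y_1/\delta$ divided by $B\,T(\delta)$. For $b>\beta$ and fixed $r\in(0,1)$, inequality \eqref{e:up} at the points $r\delta$ and $\delta/r$ gives
\begin{equation}\label{e:tight}
\limsup\int_{(0,r)\cup(1/r,\infty)}\min\{1,u^b\}\,\mu_\delta(du)\le C(r^{b-\beta}+r^\beta).
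\end{equation}
We shall use Wiener's theorem \cite[Chapter 9]{Rud}: if the Fourier transform of a function in $L^1(\mathbb R)$ has no real zero, then the translates of the function span a dense subspace of $L^1(\mathbb R)$.

\begin{prop}\label{p:tail}
Let $\Lambda=m\lambda/(a-1)$ if $\lambda>0$, and $\Lambda=-\Phi'(\beta)$ if $\lambda\le0$. As $\delta\to0$ and $\delta/\eps\to\infty$, the measures $\mu_\delta$ converge vaguely on $(0,\infty)$ to $\Lambda^{-1}u^{-\beta-1}du$.
\end{prop}

\begin{proof}
By \eqref{e:up}, every sequence has a subsequence along which $\mu_\delta$ converges vaguely to a measure $\mu$ with $\mu(u,\infty)\le Cu^{-\beta}$. Lemma \ref{l:up} at the point $t\delta$, together with \eqref{e:g} and \eqref{e:tight}, gives
\begin{equation}\label{e:conv}
\int_0^\infty g(u/t)\,\mu(du)=t^{-\beta}\qquad(t>0).
\end{equation}
By \eqref{e:g}, the transform $\hat g(s)=\int_0^\infty g(u)u^{-s-1}du$ is analytic in a strip $0<\operatorname{Re}s<b$ with $b>\beta$. For $0<s<\beta$, Fubini's theorem gives
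\[
\hat g(s)=\int_0^\infty\psi(z)(z^{s-1}-1)\,dz\int_0^1f(u)u^{-s}du
=\frac{(1-s)\Phi(s)}{(1-s)(a-s)}=\frac{\Phi(s)}{a-s}.
\]
This identity extends analytically to the line $\operatorname{Re}s=\beta$. In particular $\hat g(\beta)=\Lambda>0$. At any other point $s$ of this line,
\[
\Bigl|\int_0^\infty\psi(z)z^{s-1}dz\Bigr|<\int_0^\infty\psi(z)z^{\beta-1}dz=m ,
\]
so $\hat g(s)\ne0$ by \eqref{e:Phi}.

Now pass to the variable $\ln u$. The function $u^{-\beta}g(u)$ decays exponentially at both ends, and we have shown that its Fourier transform has no zero. The signed measure $\nu=u^\beta\mu(du)-\Lambda^{-1}du/u$ has uniformly bounded variation on unit intervals. By \eqref{e:conv} it annihilates every translate of this function. The convolution of $\nu$ with any continuous function of compact support is a bounded function with the same property, so it vanishes by Wiener's theorem. Hence $\nu=0$.
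\end{proof}

\section{Distribution of the waiting time}\label{s:wait}

\subsection{Reduction to two tasks}
Let $h(y)=\int_0^1w(x,y)\,dx$. By Assumption \ref{a:w}, $h$ is nondecreasing, $h(y)\asymp y$, and $h(y)/y\to m$ as $y\to0$. Consider a two-task list without random steps whose old priority is $y$. The next new task has waiting time $k\ge2$ with probability
\begin{equation}\label{e:pi}
\pi_k(y)=\int_0^1w(x,y)\,h(x)(1-h(x))^{k-2}dx\le Ck^{-2}\min\{1,ky\}^{1+\eta}.
\end{equation}
The formula is that of \cite{Vaz,KSV}. The bound follows from
\begin{equation}\label{e:int}
\int_0^\infty\chi(x/y)\,x\,e^{-ckx}dx\le Ck^{-2}\min\{1,ky\}^{1+\eta},
\end{equation}
which holds because $\eta<1$.

\begin{lemma}\label{l:red}
For $2\le k\le1/\eps$,
\[
\bigl|\Pv(\tau=k)-\Ev\pi_k(y_1)\bigr|\le Ck^{-2}\bigl((\eps k)^{\beta+\kappa}+\eps\bigr).
\]
\end{lemma}

\begin{proof}
We couple the stationary list with a two-task list that has no random steps and starts from the old task $y_1$. Both lists receive the same new tasks, and in each step they use the same uniform variable $U$. The short list executes its old task, of priority $y$, if $U\le w(x,y)$. In a protocol step the long list executes its highest old task if $U\le v_1$, the new task if $U>1-v_0$, and one of the lower old tasks otherwise.

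Call a step \emph{exceptional} if it is random, if $x\le y_2$, or if a lower old task is executed. Given the past and $x$, this has probability at most $\eps+C\chi(x/y_2)$. Given only the past, it has probability at most $C(y_2+\eps)$. Let $N$ be the first exceptional step. Since $v_1\le w(x,y_1)\le1-v_0$, the two lists execute the same tasks before step $N$, and $y_2$ does not change before step $N$.

Tag the task arriving in step $1$. It suffices to bound, for each of the two lists, the probability that $N\le k$ and the tagged task is executed in step $k$. Condition on the initial list and on the tagged priority $x$, and let $y_1,y_2$ denote the initial values. Once the tagged task is old, two bounds hold in both lists, whatever the past. It survives $n$ further steps with probability at most $Ce^{-cnx}$, by Lemma \ref{l:surv} for the long list and by $h(x)\ge cx$ for the short one. It is executed in the next step with probability at most $h(x)+\eps\le C(x+\eps)$.

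By \eqref{e:int}, the event $N=1$ therefore contributes at most
\[
C\int_0^1\bigl(\eps+\chi(x/y_2)\bigr)(x+\eps)e^{-ckx}dx
\le Ck^{-2}\bigl(\eps+(ky_2)^{b_*}+\eps k\,(ky_2)^\beta\bigr).
\]
By Lemma \ref{l:mom} its mean has the required size.

Now let $2\le N\le k$, and put $\zeta=\min\{1,k(y_2+\eps)\}$. The probability that step $1$ is not exceptional and keeps the tagged task is at most $w(x,y_1)$. Given this, for $2\le j\le k-1$, the probability that $N=j$ and the task survives through step $k-1$ is at most $C(y_2+\eps)e^{-ckx}$. Here we apply the survival bound before and after step $j$. The sum of these probabilities over $j$ is also at most $Ce^{-ckx}$, so it is at most $C\zeta e^{-ckx}$. Execution in step $k$ adds a factor $C(x+1/k)$. If instead $N=k$, survival has probability at most $Ce^{-ckx}$. The last step must then be exceptional and execute the tagged task, which has probability at most $C\min\{y_2+\eps,x+\eps\}\le C\zeta(x+1/k)$. So the event $2\le N\le k$ contributes at most
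\[
C\zeta\int_0^1\chi(x/y_1)(x+1/k)e^{-ckx}dx\le Ck^{-2}\,\zeta\min\{1,ky_1\}.
\]
For $0<b<\beta$, the Cauchy--Schwarz inequality and Lemma \ref{l:mom} give
\[
\Ev\bigl(\zeta\min\{1,ky_1\}\bigr)\le\bigl(\Ev(k(y_2+\eps))^{b_*}\bigr)^{1/2}\bigl(\Ev(ky_1)^b\bigr)^{1/2}\le C(\eps k)^{(b+b_*)/2}.
\]
As $b_*>\beta$, we can choose $b$ with $(b+b_*)/2>\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
The expression in part (1) of the theorem is $k^{-2}T(1/k)$. The error in Lemma \ref{l:red} is at most $C((\eps k)^\kappa+1/k)$ times this expression.

\emph{Upper bounds.} For $k\le1/\eps$, combine Lemma \ref{l:red} with \eqref{e:pi} and \eqref{e:up}. For $k\ge1/\eps$, Lemma \ref{l:surv} gives
\[
\Pv(\tau=k)\le C\int_0^1(x+\eps)e^{-ck(x+\eps)}dx\le C\eps^2e^{-c\eps k}.
\]

\emph{Lower bound.} Fix $z_0\in(0,1)$ with $\int_{z_0}^1\psi>0$, and then a small constant $z_1\in(0,z_0)$. Let $\delta\ge\eps$ be small, and suppose that $y_1>\delta$ and $y_2<z_1\delta$. Recall that $v_1\ge w(x,y_1)-C\chi(x/y_2)$. So the next step replaces $y_1$ by a task with priority in $(z_0\delta,\delta)$ with probability at least
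\[
p\Bigl(\int_{z_0\delta}^\delta w(x,\delta)\,dx-Cz_1\delta\Bigr)\ge c\delta .
\]
This task is then the highest old task. While the old tasks stay the same, a step executes the new task with probability at least $1-\eps-d\,h(\delta)\ge1-C\delta$. It executes the highest old task with probability at least $p(h(z_0\delta)-Cz_1\delta)\ge c\delta$. Therefore
\[
\Pv(\tau=k)\ge c\,\delta^2(1-C\delta)^k\,\Pv(y_1>\delta,\ y_2<z_1\delta).
\]
By Proposition \ref{p:tail}, there are constants $K\ge1$ and $\delta_2\in(0,1)$ such that $\Pv(y_1>\delta)\ge cT(\delta)$ for $K\eps\le\delta\le\delta_2$. By Lemma \ref{l:mom}, $\Pv(y_2\ge z_1\delta)\le C(\eps/\delta)^{b_*}$, which is at most half of this bound if $K$ is large enough. We may take $\delta_2$ as small as the preceding estimates require. For $\eps\le\delta_2/K$ and $k\le1/\eps$, choose $\delta=\max\{K\eps,\delta_2/k\}$. Then $\delta\asymp1/k$, and so $\Pv(\tau=k)\ge ck^{-2}T(1/k)$.

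\emph{Asymptotics.} By dominated convergence, for $u>0$,
\[
k^2\pi_k(u/k)=\int_0^kw(z/k,u/k)\,kh(z/k)\,(1-h(z/k))^{k-2}dz
\longrightarrow\int_0^\infty\psi(z/u)\,mze^{-mz}dz .
\]
These functions are monotone in $u$ and the limit is continuous, so the convergence is locally uniform. Apply Proposition \ref{p:tail} with $\delta=1/k$, using \eqref{e:pi} and \eqref{e:tight} near $0$ and $\infty$. Since $\int_0^\infty\psi(z/u)u^{-\beta-1}du=mz^{-\beta}$, we obtain
\[
\Pv(\tau=k)\sim\Ev\pi_k(y_1)\sim\frac{B\,m^\beta\,\Gamma(2-\beta)}{\Lambda}\,k^{-2}\,T(1/k).
\]
For $\lambda<0$ the fraction is $A(p)$. For $\lambda>0$ it equals $d/(L\lambda)$. For $\lambda=0$ we have
\[
\Lambda=\frac12\int_0^\infty\psi(z)\ln^2z\,dz=\frac12\,\Ev(W\ln^2W-2W\ln W+2W)=\frac12\,\Ev(W\ln^2W),
\]
and the fraction equals $2dm/(L\,\Ev(W\ln^2W))$. \qed

\section{Examples}\label{s:ex}

\subsection{Protocols covered by the theorem}

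\begin{example}[Noisy perception]
In each protocol step, multiply the $L$ priorities by fresh i.i.d.\ lognormal factors and execute the task with the largest product. This is Thurstone's model of comparison \cite{Thu} on a logarithmic scale. The selected task beats every other task, so Assumption \ref{a:reg} holds. The variable $W$ is the ratio of two of the factors, so $\ln W$ is normal with mean $0$ and some variance $\sigma^2$. Here $\Ev W^b=e^{b^2\sigma^2/2}$ and $\lambda=1-\sigma^2$. Hence, for every $L$, the exponent is $1$ for $\sigma<1$, and a logarithmic correction appears at $\sigma=1$. For $\sigma>1$ the exponent is given by
\[
\sigma^2=\frac{-2\ln(2-\alpha)}{(\alpha-1)(3-\alpha)} .
\]
Every $\alpha\in(1,2)$ arises in this way.
\end{example}

\begin{example}[Preference for old tasks]
Fix $\theta>0$. Execute the new task if $x\ge\theta y_1$, and the highest old task otherwise. Then $W=\theta$ and $\lambda=1-\ln\theta$. The exponent is $1$ for $\theta<e$, and for $\theta>e$ it solves $\theta^{1-\alpha}=2-\alpha$. In particular $\theta=4$ gives $\alpha=3/2$. So both exponents of \cite{VOD} occur on a list of any fixed length, for protocols that are themselves deterministic.
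\end{example}

\subsection{The role of the assumptions}
For any protocol, $\sum_{n\ge1}\Pv(\tau>n)$ is the mean number of old tasks, so $\Ev\tau=L$, as in \cite{Vaz,KSV}. Say that a protocol \emph{has exponent $\alpha<2$} if, for small $\eps$, the ratio $k^\alpha\Pv(\tau=k)/\Pv(\tau=2)$ is bounded above and below by positive constants on $2\le k\le1/\eps$. In that case $\Ev\tau=L$ forces $\Pv(\tau=2)\le C\eps^{2-\alpha}$ and $\Pv(\tau>1/\eps)\le L\eps$. Hence
\begin{equation}\label{e:nec}
\Pv(\tau\ge2)\le C\eps^{\min\{1,2-\alpha\}}\ln(1/\eps).
\end{equation}

\begin{prop}\label{p:weak}
Let $w(x,y)=\Pv(Wy>x)$ for $x<1$, where $0<W<\infty$ and $\Ev W=\infty$. Then no protocol satisfying Assumption \ref{a:reg} has an exponent $\alpha<2$.
\end{prop}

\begin{proof}
Fix $b\in(0,1)$ and let $G(y)=y^{b-1}$. Then
\[
QG(y)=y^b\int_0^{1/y}\psi(z)(z^{b-1}-1)\,dz .
\]
The integral is at most $1/b$ and tends to $-\infty$ as $y\to0$. So $QG(y)\le-y^b+C\,\ind\{y>\delta_0\}$ for some $\delta_0\in(0,1)$. The inequality $\Delta_1G\le QG(y_1)$ in \eqref{e:D} used only Assumption \ref{a:reg}. A random step increases $G(y_1)$ by at most $1/b$ on average. Stationarity and \eqref{e:low} now give
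\[
c\eps^b\le\Ev y_1^b\le C\,\Pv(y_1>\delta_0)+C\eps .
\]
Thus $\Pv(\tau\ge2)\ge p\,h(\delta_0)\Pv(y_1>\delta_0)\ge c\eps^b$ for small $\eps$. For small $b$ this contradicts \eqref{e:nec}.
\end{proof}

Selection proportional to priority has $\psi(z)=1/(1+z)$, and so $\Ev W=\infty$. With priorities uniform on $(0,1)$ it therefore does not have the exponent $1$ suggested in \cite{KSV}. The bounds of order $1/k$ in \cite[Section 4.2]{KSV} concern priorities bounded away from $0$, and their constants depend on that bound and on $p$.

\begin{prop}\label{p:irr}
Let $L=3$. Let the protocol execute the highest task, except that it executes the lowest task when the ratio of the highest priority to the lowest is less than $16$. This protocol has no exponent $\alpha<3/2$, although it agrees with Barab\'asi's protocol whenever the lowest of the three priorities is negligible.
\end{prop}

\begin{proof}
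Let $V=y_1^{-1/2}+y_2^{-1/2}$ if $y_1<16y_2$, and $V=2y_2^{-1/2}$ otherwise. In a protocol step, $V$ increases by at most $2x^{-1/2}$ if $x<y_2$. It changes by $x^{-1/2}-y_2^{-1/2}$ if $y_2<x<16y_2$, and it does not change if $x>16y_2$. So its expected change is at most $-5\sqrt{y_2}$ if $y_2\le1/16$, and at most $4$ always.

In a random step, the two values of $V$ obtained by executing an old task have average at most $y_1^{-1/2}+y_2^{-1/2}+2x^{-1/2}\le V+2x^{-1/2}$. So the expected change is at most $4$. Stationarity and \eqref{e:low} give $\Pv(y_2>1/16)\ge c\sqrt\eps$ for small $\eps$. On this event a protocol step does not execute a new task with $x<1/256$. Hence $\Pv(\tau\ge2)\ge c\sqrt\eps$, which contradicts \eqref{e:nec} if $\alpha<3/2$.
\end{proof}

\section{Summary}

For protocols satisfying Assumptions \ref{a:w} and \ref{a:reg}, and for a list of any fixed length, we determined the power law of the stationary waiting time as $p\to1$. Its exponent depends only on the error factor $W$ of a comparison between two tasks of low priority. Within this class, both alternatives raised in \cite{VOD} occur. The protocols with $\Ev(W\ln W)<\Ev W$ form one universality class with exponent $1$, and beyond its boundary the exponents fill the interval $(1,2)$. We have not determined the constant $A(p)$ in the case $\lambda<0$, the waiting time distribution without the tail bound of Assumption \ref{a:w}, or the behaviour when $L$ grows as $p\to1$.

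\end{document}
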